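# The Efficiency Bound for Minimum Distance Approximate Bayesian Computation: What Remains of a Time Series Without Its Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum distance approximate Bayesian computation (ABC) sees the data only through their empirical measure. For independent data this loses nothing, but for a time series it discards the order. We determine exactly how much first-order information survives. In a regular stationary model with nondegenerate transitions and fading memory, the empirical measure is locally asymptotically normal, and it is locally equivalent to one sample average per parameter. Its Fisher information is the variance of an orthogonal projection of the score. The result requires no square-integrability of joint densities, and covers Markov, state space and GARCH models. It bounds the efficiency of every ABC method based on the empirical measure, whatever the distance, tolerance or simulation budget. We give conditions under which minimum distance ABC attains the bound, and characterize when the bound equals that of exact Bayesian inference. The conclusion is sharp: a parameter about which the empirical measure has no first-order information can still be estimable from it at any prescribed rate slower than $\sqrt n$.

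## 1 Introduction

Approximate Bayesian computation (ABC) compares observed and simulated data, and its accuracy is limited by whatever the comparison ignores. When the comparison uses a few summary statistics, this limit is well understood (Frazier et al., 2018; Li and Fearnhead, 2018). Bernton et al. (2019) and Frazier (2020) avoid choosing summaries by comparing whole empirical measures. Frazier's minimum distance ABC (MD-ABC) aims to match the efficiency of exact Bayesian inference, and he applies it to a stochastic volatility model as well as to independent data.

For dependent data the empirical measure is not sufficient. Bernton et al. (2019) point out that the marginal law may fail to identify the parameters, and Legramanti et al. (2025) prove concentration bounds under mixing. To our knowledge, however, the efficiency bound for such methods has not been established. There are two obstacles. First, the likelihood of the empirical measure is a sum over $n!$ orderings. Second, the empirical measure contains information that its central limit theorem does not describe, because unusually close order statistics can reveal which observations were neighbors in time. The best variance among sample moments is therefore not obviously a bound for all procedures.

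In Section 4 we overcome both obstacles. We show that the score splits into two orthogonal parts. The partial sums of the first equal $\sum_t f(y_t)+O_p(1)$ for some function $f$, and so can be read from the empirical measure. The normalized partial sums of the second are asymptotically independent of the *entire* empirical measure. This yields local asymptotic normality, an efficiency bound, a criterion for full efficiency, and Bernstein–von Mises theorems. The examples in Section 5 show, among other things, that no method based on the empirical measure can estimate the persistence of stochastic volatility at rate $\sqrt n$.

Two lines of earlier work are closest. Kessler et al. (2001) find the efficiency bound for a Markov chain with a parametric marginal and an unknown transition law, when the whole path is observed. Here the transition law is parametric and the order is unobserved. Lost orderings are studied for broken samples by Bai and Hsing (2005) and Jiao et al. (2025), and for permutation mixtures by Han and Niles-Weed (2024). Those papers shuffle independent units, and their likelihood bounds require finite $\chi^2$-information. For consecutive observations this quantity is infinite whenever there is tail dependence (Beare, 2010), as there is in ARCH models. Our argument makes no comparison with an independent sample. Its guiding idea, projection onto the quantities conserved by local rearrangements, comes from the Boltzmann–Gibbs principle for particle systems (Brox and Rost, 1984). The general question of when asymptotic normality survives a loss of information goes back to Le Cam and Yang (1988).

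## 2 Time series models and ABC inference

### 2.1 Models

For $\theta\in\Theta\subset\mathbb R^{d_\theta}$, let $P_\theta$ be the law of a stationary process $X=(X_t)_{t\in\mathbb Z}$ on a standard Borel space. We observe $y_t=\phi(X_t)$ for $t=1,\dots,n$, where $\phi$ is a fixed measurable map. Thus $X_t$ may contain latent variables. The law of $y_t$ is $\mu_\theta$, and $\hat\mu_n=n^{-1}\sum_{t\le n}\delta_{y_t}$.

The true value $\theta_\star$ is interior to $\Theta$. Unless stated otherwise, probabilities and expectations refer to $P=P_{\theta_\star}$. We write $P_A$ for the law of $(X_t)_{t\in A}$, and $\|\cdot\|_{\rm TV}$ for the total variation norm, which is the $L^1$ norm on densities.

Let $T$ be the shift and $\mathcal F_t=\sigma(X_{\le t})$. For a function $g$ of the path, put $g_t=g\circ T^t$ and $S_n(g)=\sum_{t=1}^n g_t$. The martingale differences form the Hilbert space
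$$
\mathcal D=\{d\in L^2(\mathcal F_0):\ \mathbb E[d\mid\mathcal F_{-1}]=0\}.
$$
If $P$ is ergodic, then $S_n(d)/\sqrt n\Rightarrow N(0,\|d\|_2^2)$ for every $d\in\mathcal D$ (Billingsley, 1961).

### 2.2 Minimum distance ABC

Let $\hat\mu_{\theta,n}$ be the empirical measure of a series of length $n$ simulated from $P_\theta$. Given a prior density $\pi$, a norm $\|\cdot\|_{\mathcal P}$ and a tolerance $\epsilon$, the MD-ABC posterior is
$$
\Pi_\epsilon(\mathrm d\theta\mid y_{1:n})\ \propto\ \pi(\theta)\,P_\theta\big(\|\hat\mu_{\theta,n}-\hat\mu_n\|_{\mathcal P}\le\epsilon\big)\,\mathrm d\theta ,
$$
where the probability is over the simulation. This posterior is a function of $\hat\mu_n$. The same holds with the Wasserstein distance, with the Hellinger distance between kernel density estimates, and with any simulated sample size. The output of all these algorithms is thus a randomized function of $\hat\mu_n$.

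## 3 Inference without the order

Our argument uses only two properties of the empirical measure.

**Definition 3.1.** A sequence of statistics $\eta_n=\eta_n(y_{1:n})$, with values in standard Borel spaces, is an *unordered summary* if each $\eta_n$ is symmetric in its arguments and $\eta_{n+1}$ is a measurable function of $(\eta_n,y_{n+1})$.

Besides $\hat\mu_n$, examples include histograms, vectors of sample moments, and the coordinatewise empirical measures of multivariate data.

**Definition 3.2.** Let $\mathcal A$ be the set of measurable real functions $f$ such that, for every $n$, $\sum_{t\le n}f(y_t)$ is almost surely a function of $\eta_n$. An element $m\in\mathcal D$ is *visible* if, for some $f\in\mathcal A$,
$$
S_n(m)=\sum_{t=1}^n f(y_t)+O_p(1). \tag{1}
$$
The linear space of visible elements is denoted by $\mathcal V$.

**Remark 3.1.** When $\eta_n=\hat\mu_n$, every measurable $f$ belongs to $\mathcal A$. We do not require $f$ to be integrable, since large values may cancel between neighboring observations.

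### 3.1 Example: autoregression

Let $y_t=\rho y_{t-1}+e_t$, with standard normal innovations and $|\rho|<1$. The score for $\rho$ is $y_{-1}e_0$, and the Fisher information is $I=1/(1-\rho^2)$. The martingale difference
$$
m=y_0^2-\rho^2y_{-1}^2-1=2\rho\,y_{-1}e_0+e_0^2-1
$$
is visible from $\hat\mu_n$, with $f(y)=(1-\rho^2)y^2-1$. The projection of the score on $m$ has variance
$$
J=\frac{2\rho^2}{1+\rho^2}\,I .
$$
Corollary 4.2(ii) below shows that this is all the information in $\hat\mu_n$. Indeed, the marginal score is a multiple of the second Hermite polynomial, which is an eigenfunction of the operator $\Sigma$ defined there. At $\rho=1/2$, no distance between empirical measures can achieve more than 40% of the efficiency of exact Bayes.

## 4 Theoretical properties

We first decompose an arbitrary martingale. We then apply the decomposition to the score, and finally study the posterior. Proofs are in the Appendix.

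### 4.1 The decomposition

**Assumption 4.1.** The measures $P$ and $P_{\le0}\otimes P_{>0}$ have the same null sets.

**Assumption 4.2.** For some $a>1$,
$$
\kappa(k):=\mathbb E\,\big\|P(X_{>k}\in\cdot\mid X_{\le k})-P(X_{>k}\in\cdot\mid X_{1:k})\big\|_{\rm TV}=O(k^{-a}).
$$

**Remark 4.1.** Assumption 4.1 says that the past does not rule out any future. Assumption 4.2 says that the remote past matters little once the recent past is known. Both hold for every stationary Markov chain of finite order $p$ with a positive transition density, however slowly it mixes: the conditional laws of the future are all equivalent, and $\kappa(k)=0$ for $k\ge p$. Taking $X_t=(x_t,y_t)$, they also hold for every hidden Markov model driven by such a chain $x_t$, with any emission law. Section 5.2 treats a model with infinite memory.

**Theorem 4.1.** *Let Assumptions 4.1 and 4.2 hold, and let $\eta_n$ be an unordered summary. Then $\mathcal V$ is closed in $\mathcal D$. If $d\in\mathcal D$ is orthogonal to $\mathcal V$, then for every bounded continuous $\chi$,*
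$$
\mathbb E\big[\chi\big(S_n(d)/\sqrt n\big)\,\big|\,\eta_n\big]\ \longrightarrow\ \int\chi\,\mathrm dN(0,\|d\|_2^2)\quad\text{in probability}. \tag{2}
$$

**Remark 4.2.** Every martingale $S_n(d)$ with $d\in\mathcal D$ is therefore the sum of a linear statistic, a term that is $O_p(1)$, and a martingale that is asymptotically independent of $\eta_n$. The independence is uniform over all bounded functions of $\eta_n$. These may vary with $n$ and need not be continuous in any sense.

### 4.2 Asymptotic efficiency

We assume the usual regularity for the ordered data. Write $\theta_{n,h}=\theta_\star+h/\sqrt n$.

**Assumption 4.3.** There is $\dot\ell\in\mathcal D^{d_\theta}$, with $I=\mathbb E[\dot\ell\dot\ell']$, such that for every $h$ the likelihood ratio of $\theta_{n,h}$ to $\theta_\star$ satisfies
$$
\log\Lambda_n(h)=h'S_n(\dot\ell)/\sqrt n-\tfrac12h'Ih+o_p(1).
$$
This may be the likelihood ratio of $y_{1:n}$, or of $y_{1:n}$ together with latent variables.

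For Markov chains, this is the standard consequence of differentiability in quadratic mean (Roussas, 1972). In state space models the complete-data score can be used, so no analysis of the filter is needed.

Let $m_\star$ be the componentwise orthogonal projection of $\dot\ell$ on $\mathcal V$, and let $f_\star$ correspond to it through (1). Define
$$
J=\mathbb E[m_\star m_\star'],\qquad \Delta_n=\frac1{\sqrt n}\sum_{t=1}^n f_\star(y_t).
$$

**Theorem 4.2.** *Under Assumptions 4.1–4.3, the likelihood ratio $Z_n(h)$ of $\theta_{n,h}$ to $\theta_\star$ based on $\eta_n$ alone satisfies*
$$
\log Z_n(h)=h'\Delta_n-\tfrac12h'Jh+o_p(1),\qquad \Delta_n\Rightarrow N(0,J).
$$

**Corollary 4.1.** *Under Assumptions 4.1–4.3:*

*(i) For every $w\in\mathbb R^{d_\theta}$ and every sequence of estimators $\tilde\theta_n$ that are randomized functions of $\eta_n$,*
$$
\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{\|h\|\le R}n\,\mathbb E_{\theta_{n,h}}\{w'(\tilde\theta_n-\theta_{n,h})\}^2\ \ge\ \sup_v\{2w'v-v'Jv\}.
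$$
*The right side is $w'J^{-1}w$ if $J$ is invertible, and is infinite if $w$ is outside the range of $J$.*

*(ii) If $Jh=0$, the total variation distance between the laws of $\eta_n$ under $\theta_{n,h}$ and $\theta_\star$ tends to zero.*

*(iii) We have $v'Jv\le v'Iv$, with equality if and only if $S_n(v'\dot\ell)=\sum_{t\le n}f(y_t)+O_p(1)$ for some $f\in\mathcal A$.*

**Remark 4.3.** Take $\eta_n=\hat\mu_n$. Theorem 4.2 says that, locally, the whole empirical measure is worth exactly the $d_\theta$ summaries $n^{-1}\sum_tf_\star(y_t)$. Part (i) applies to every algorithm in Section 2.2, and to permutation-invariant neural estimators. When $\dot\ell$ is the score of the observed series, part (iii) is the criterion for the bound to equal that of exact Bayes.

In Markov models the projection can be made explicit. Write $Kb(x)=\mathbb E[b(X_0)\mid X_{-1}=x]$ and $\mu=\mu_{\theta_\star}$, and let $L^2_0$ denote the square-integrable functions with mean zero.

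**Corollary 4.2.** *Let $X$ be a first-order Markov chain satisfying Assumptions 4.1 and 4.3, and let $\eta_n=\hat\mu_n$. Suppose that the law of $(X_{-1},X_0)$ is differentiable in quadratic mean at $\theta_\star$, with score $s(X_{-1})+\dot\ell$. Let $\dot\xi$ be the score of the marginal family $\mu_\theta$.*

*(i) If $y_t=X_t$, then*
$$
v'Jv=\sup_{b\ {\rm bounded}}\Big\{2\int v'\dot\xi\,(b-Kb)\,\mathrm d\mu-\mathbb E\operatorname{Var}\big(b(y_0)\mid y_{-1}\big)\Big\}.
$$
*Moreover, $v'Jv=v'Iv$ if and only if $v'\dot\ell$ is the sum of a function of $y_{-1}$ and a function of $y_0$.*

*(ii) Let $\phi$ be arbitrary, and suppose that $K$ has norm $r<1$ on $L^2_0$. Then $\langle f,\Sigma f\rangle=\sum_{t\in\mathbb Z}\operatorname{Cov}(f(y_0),f(y_t))$ defines a bounded, invertible, self-adjoint operator $\Sigma$ on $L^2_0(\mu)$, and*
$$
f_\star=\Sigma^{-1}\dot\xi,\qquad J=\int\dot\xi\,(\Sigma^{-1}\dot\xi)'\,\mathrm d\mu .
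$$

**Remark 4.4.** These expressions give the information in optimally weighted marginal moments, which is the kind of bound found by Kessler et al. (2001). The new conclusion is that no other function of the order statistics improves on them, even when the dynamics are known up to $\theta$.

### 4.3 Asymptotic behavior of the posterior

Let $\eta_n=\hat\mu_n$. We consider norms $\|\nu\|_{\mathcal P}=\|\int\Phi\,\mathrm d\nu\|$, where $\Phi$ takes values in a separable Banach space and is integrable under each $\mu_\theta$. These include maximum mean discrepancies and the Cramér–von Mises norm with a fixed finite weight measure. Put $\mathbb G_n=\sqrt n\int\Phi\,\mathrm d(\hat\mu_n-\mu)$.

**Assumption 4.4.** The laws of $y_{1:n}$ have jointly measurable densities with respect to a common $\sigma$-finite measure. The prior density is bounded, and is continuous and positive at $\theta_\star$. There are $C,c_0>0$ and $q>d_\theta$ such that, for all $\theta$, $n$ and $u>0$,
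$$
P_\theta\big(\sqrt n\|\hat\mu_{\theta,n}-\mu_\theta\|_{\mathcal P}>u\big)\le Cu^{-q},\qquad \|\mu_\theta-\mu\|_{\mathcal P}\ge c_0\|\theta-\theta_\star\|.
$$

**Assumption 4.5.** The pair $(\mathbb G_n,\Delta_n)$ converges weakly to a centered Gaussian pair $(\mathbb G,\Delta)$. Each coordinate of $\Delta$ is an $L^2$ limit of continuous linear functionals of $\mathbb G$.

**Remark 4.5.** Assumption 4.4 is of the same type as the tail and identification conditions of Frazier (2020). Assumption 4.5 holds in the setting of Corollary 4.2(ii) whenever $\Phi$ is bounded and Hilbert-valued and the norm separates probability measures. To see this, note that $\operatorname{Var}(n^{-1/2}\sum_t f(y_t))\le\frac{1+r}{1-r}\|f\|_2^2$. Applied to the coordinates of $\Phi$, this bound gives tightness, and the martingale central limit theorem identifies the limit. By separation, the centered linear functionals of $\Phi$ are dense in $L^2_0(\mu)$, so they approximate $f_\star$.

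**Theorem 4.3.** *Under Assumptions 4.1–4.4, $J$ is invertible. Let $Q_n$ be the normal law with mean $\theta_\star+J^{-1}\Delta_n/\sqrt n$ and variance $J^{-1}/n$.*

*(i) The exact posterior given the empirical measure satisfies $\|\Pi(\cdot\mid\hat\mu_n)-Q_n\|_{\rm TV}=o_p(1)$.*

*(ii) If Assumption 4.5 also holds, then*
$$
\lim_{\tau\downarrow0}\ \limsup_{n\to\infty}\ \mathbb E\,\big\|\Pi_{\tau/\sqrt n}(\cdot\mid y_{1:n})-Q_n\big\|_{\rm TV}=0 .
$$

**Remark 4.6.** If $\sqrt n\epsilon_n\to0$ slowly enough, MD-ABC therefore merges with the exact posterior given $\hat\mu_n$. Its coordinatewise median has asymptotic variance $J^{-1}$, and its equal-tailed credible intervals have correct asymptotic coverage. The limit does not depend on the norm. For independent data it is centered at an efficient estimator, so the centering at the minimum distance estimator stated in Frazier (2020, Theorem 4.2) can hold for these tolerances only if that estimator is efficient.

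## 5 Additional examples

### 5.1 Example: stochastic volatility

Frazier (2020, Section 5.2) applies MD-ABC to
$$
y_t=e^{x_t/2}v_t,\qquad x_t=\alpha+\beta x_{t-1}+\sigma u_t ,
$$
where $u_t,v_t$ are independent standard normal variables and $|\beta|<1$. Corollary 4.2(ii) applies with $X_t=(x_t,y_t)$ and $r=|\beta|$. The marginal law depends only on $\alpha/(1-\beta)$ and $\sigma^2/(1-\beta^2)$. Hence $J$ annihilates the vector
$$
\Big(-\frac{\alpha}{1-\beta},\ 1,\ -\frac{\beta\sigma}{1-\beta^2}\Big)'.
$$
At the value $(-0.736,\,0.9,\,0.363)$ used in that paper, all three coordinates are nonzero. By Corollary 4.1, none of $\alpha$, $\beta$ and $\sigma$ can be estimated from $\hat\mu_n$ at rate $\sqrt n$, locally uniformly, by any method.

### 5.2 Example: GARCH

Let $y_t=\sigma_te_t$ and $\sigma_t^2=\alpha_0+\alpha_1y_{t-1}^2+\beta\sigma_{t-1}^2$, with standard normal $e_t$, $\alpha_0,\alpha_1>0$, $\beta\ge0$ and $\mathbb E\log(\alpha_1e_0^2+\beta)<0$. Then $\beta<1$, and the stationary $\sigma_t^2$ has a finite moment of some positive order (Nelson, 1990). Take $X=y$.

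Let $F_z$ be the law of $y_{\ge1}$ given $\sigma_1^2=z\ge\alpha_0$. Along a common path, the variances generated from $z$ and $z'$ are at least $\alpha_0$ and differ by $\beta^{t-1}|z-z'|$. The chain rule gives
$$
\operatorname{KL}(F_z,F_{z'})\le\frac{(z-z')^2}{2\alpha_0^2(1-\beta^2)} .
$$
The laws $F_z$ are thus equivalent, which proves Assumption 4.1. Next, $\sigma_{k+1}^2-\beta^k\sigma_1^2$ is a function of $y_{1:k}$ and is at least $\alpha_0$. Pinsker's inequality gives $\kappa(k)\le C\,\mathbb E\min(1,\beta^k\sigma_1^2)$, which decays geometrically. For Assumption 4.3, see Drost and Klaassen (1997). Theorem 4.2 therefore applies even when $y_t$ has infinite variance.

In the ARCH model, where $\beta$ is fixed at zero, the coefficient of $y_0^2$ in $v'\dot\ell$ is $(v_1+v_2y_{-1}^2)/\{2(\alpha_0+\alpha_1y_{-1}^2)^2\}$. This is constant only if $v=0$. By Corollary 4.2(i), $I-J$ is positive definite, so information is lost in every direction.

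### 5.3 Example: information in the spacings

**Proposition 5.1.** *Let $r_n\to\infty$ with $r_n=o(\sqrt n)$. There is a Markov model satisfying Assumptions 4.1–4.3 in which $\mu_\theta$ does not depend on $\theta$ and $J=0$, yet a function $\tilde\theta_n$ of $\hat\mu_n$ satisfies $\tilde\theta_n-\theta=O_p(1/r_n)$ under every $P_\theta$.*

The model is a random walk on the circle whose smallest steps can be recognized among the spacings. The laws of $\hat\mu_n$ under distinct parameter values separate, although they share one marginal. Theorem 4.2 therefore cannot be obtained through contiguity to an independent sample, and the scale $n^{-1/2}$ in Corollary 4.1(ii) cannot be enlarged.

Assumption 4.1 cannot simply be dropped either. Suppose that a chain repeats its value with probability $\theta$, and otherwise draws a new uniform value. Its marginal does not depend on $\theta$, but the number of ties gives a fully efficient estimator.

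## 6 Discussion

For a broad class of time series, the empirical measure carries exactly the first-order information of $d_\theta$ sample averages. Under the conditions of Theorem 4.3, MD-ABC extracts all of it without the user having to find those averages. No choice of distance can recover the rest. To do better, the comparison must use the order, for instance through the lagged vectors proposed by Bernton et al. (2019). Overlapping lagged vectors violate Assumption 4.1, so our bound does not restrict their empirical measure.

The results have three limitations. They concern regular, correctly specified models, and so exclude the parameter-dependent support of the M/G/1 queue. Outside Corollary 4.2, $J$ is given as a projection rather than in closed form. Finally, Theorem 4.3(ii) does not quantify how slowly $\sqrt n\epsilon_n$ should decrease, although the lower bound holds at every tolerance.

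## Appendix A: Proofs of main results

For $L,k\ge1$, define
$$
\mathcal E_L=\sigma(X_{\le0},\eta_L,X_{>L}),\qquad \mathcal E_{L,k}=\sigma(X_{\le0},\eta_L,X_{L+1:L+k}).
$$
A function is *local* if it depends on finitely many coordinates. Let $\mathcal U$ be the linear span of the functions $g-\mathbb E[g\mid\mathcal E_L]$, with $L\ge1$ and $g$ bounded and local. The $\sigma$-fields $\mathcal E_L$ decrease in $L$, so each $u\in\mathcal U$ satisfies $\mathbb E[u\mid\mathcal E_L]=0$ for some $L$.

Lemma A.2 assigns to each $u\in\mathcal U$, linearly, a martingale part $d_u\in\mathcal D$. Let $\mathcal N$ be the closure of $\{d_u:u\in\mathcal U\}$. The lemmas are stated and proved in Section A.1.

**Proof of Theorem 4.1.** By Lemma A.3, (2) holds for $d\in\mathcal N$. It suffices to prove that $\mathcal V=\mathcal N^\perp$.

Let $m\in\mathcal V$ and $d\in\mathcal N$. Up to $o_p(1)$, $S_n(m)/\sqrt n$ is a function of $\eta_n$. Lemma A.3 then shows that $S_n(m+d)/\sqrt n$ has a normal limit with variance $\|m\|_2^2+\|d\|_2^2$. This variance also equals $\|m+d\|_2^2$, so $m\perp d$.

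Conversely, fix $m\in\mathcal N^\perp$ and a Borel version of it. We construct $f$ by measuring the effect of inserting observations far back in the series.

*Step 1: notation.* For a left-infinite sequence $\omega$ and a finite word $w=w_1\cdots w_j$, put
$$
H(\omega;w)=\sum_{i=1}^j m(\omega w_1\cdots w_i),
$$
where juxtaposition denotes concatenation. Then $H(\omega;ww')=H(\omega;w)+H(\omega w;w')$ and $S_n(m)=H(X_{\le0};X_{1:n})$.

Pasts and words are taken to be independent, each with its stationary law. We write $o_k(1)$ for a term that tends to zero in probability as $k\to\infty$, uniformly in the lengths of all other words. By Lemma A.1, such statements remain true if a piece is cut into a bounded number of independent pieces, or if a bounded number of pieces are joined into one stationary piece. The same applies to tightness and to almost sure identities. We use this repeatedly.

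In particular, let $c$ be a word of length $k$, and write $\eta(w)$ for the summary of the observations in $w$. Lemma A.4 gives
$$
H(\omega;wc)=M_{|w|,k}\big(\omega,\eta(w),c\big)+o_k(1), \tag{3}
$$
also when $w$ consists of two independent pieces.

*Step 2: the effect of an insertion converges.* For a past $x=\omega c$ with $|c|=k$, and a word $B$ of length $n$, define
$$
\Psi_k(x,B)=H(\omega;Bc)-H(\omega;c).
$$
For $k'>k$, write instead $x=\omega c'c$ with $|c'|=k'-k$. Then
$$
\Psi_{k'}(x,B)-\Psi_k(x,B)=H(\omega;Bc'c)-H(\omega;c'Bc).
$$
Since $\eta(Bc')=\eta(c'B)$, (3) shows that this is $o_k(1)$, uniformly in $k'$ and $n$. Hence $\Psi_k$ converges in probability to a limit $\Psi$, uniformly in $n$.

*Step 3: the limit does not depend on the past.* For a single letter $z$,
$$
\Psi_{k+1}(\omega cz,B)-\Psi_k(\omega c,B)=m(\omega Bcz)-m(\omega cz).
$$
The functions $m^{(k)}=\mathbb E[m\mid X_{-k:0}]$ converge to $m$ in probability. Both terms on the right therefore equal $m^{(k)}(cz)+o_k(1)$. It follows that $\Psi(X_{\le1},B)=\Psi(X_{\le0},B)$ almost surely. By Fubini's theorem and ergodicity, $\Psi(x,B)=\psi_n(B)$ almost surely, for a measurable $\psi_n$. Thus
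$$
H(\omega;Bc)-H(\omega;c)=\psi_n(B)+o_k(1),\quad\text{uniformly in }n. \tag{4}
$$

*Step 4: the limit is additive.* We have the identity
$$
\Psi_k(\omega c,zB)=\Psi_{k+n}(\omega Bc,z)+\Psi_k(\omega c,B).
$$
Letting $k\to\infty$ gives $\psi_{n+1}(zB)=\psi_1(z)+\psi_n(B)$. Hence $\psi_n(B)=\sum_i\psi_1(B_i)$ almost surely.

Now let $B$ and $B'$ be conditionally independent copies given their common summary, independent of $(\omega,c)$. By (3) and (4), $\psi_n(B)=\psi_n(B')$ almost surely. So $\psi_n$ is almost surely a function of $\eta_n$. In particular $\psi_1=f\circ\phi$ almost surely for some $f$, and $f\in\mathcal A$.

*Step 5: the remainder is tight.* Rearranging (4),
$$
H(\omega;B)-\psi_n(B)=H(\omega;c)-H(\omega B;c)+o_k(1).
$$
Given $\varepsilon>0$, fix $k$ such that, for all $n$, the last term exceeds one in absolute value with probability less than $\varepsilon$. For this $k$, the other two terms on the right are tight uniformly in $n$, because each has the law of $S_k(m)$ once its pieces are joined. The left side is therefore tight. Joining $\omega$ and $B$ gives (1), so $m\in\mathcal V$. ∎

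**Proof of Theorem 4.2.** By (1), $\Delta_n=S_n(m_\star)/\sqrt n+o_p(1)$, so $\Delta_n\Rightarrow N(0,J)$. Fix $h$ and put $d=h'(\dot\ell-m_\star)$, which is orthogonal to $\mathcal V$. Assumption 4.3 gives $\Lambda_n(h)=Y_nW_ne^{o_p(1)}$, where
$$
Y_n=Y_n(h)=e^{h'\Delta_n-h'Jh/2},\qquad W_n=e^{S_n(d)/\sqrt n-\|d\|_2^2/2}.
$$
The variable $Y_n$ is a function of $\eta_n$, and $Z_n(h)\ge\mathbb E[\Lambda_n(h)\mid\eta_n]$. For fixed $R$, the positive part of $(Y_n\wedge R)(W_n\wedge R)-\Lambda_n(h)$ tends to zero in $L^1$. Hence
$$
Z_n(h)\ge(Y_n\wedge R)\,\mathbb E[W_n\wedge R\mid\eta_n]-o_p(1).
$$
By (2), the conditional expectation converges to a constant, which tends to one as $R\to\infty$. Since $Y_n$ is tight, $(Y_n-Z_n(h))_+=o_p(1)$. As $\mathbb EZ_n(h)\le1$, we obtain
$$
\limsup_n\mathbb E\,|Z_n(h)-Y_n\wedge R|\le1-\lim_n\mathbb E[Y_n\wedge R].
$$
The right side tends to zero as $R\to\infty$. Thus $Z_n(h)$ is uniformly integrable and $Z_n(h)-Y_n=o_p(1)$. Since $\log Y_n$ is tight, the expansion follows. ∎

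**Proof of Corollary 4.1.** If $Jh=0$, then $Z_n(h)\to1$ in $L^1$, which gives (ii).

For (i), independent randomization does not change likelihood ratios. If $w$ is in the range of $J$, restrict $h$ to that range and apply the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Otherwise, choose $h$ with $Jh=0$ and $w'h\ne0$. By (ii), the larger of the normalized risks at $0$ and $h$ is asymptotically at least $(w'h)^2/4$. Rescaling $h$ makes this arbitrarily large.

Part (iii) follows from $v'(I-J)v=\|v'\dot\ell-v'm_\star\|_2^2$ and the definition of $\mathcal V$. ∎

**Proof of Corollary 4.2.** Let $m\in\mathcal V$. Since $\kappa(k)=0$ for all $k\ge1$, the errors in (3) and (4) vanish. For single letters $z$ and $c$, (4) becomes
$$
m(\omega z)+m(\omega zc)-m(\omega c)=f(\phi(z)). \tag{5}
$$
Subtracting the same identity for another letter $c'$ shows that $\omega\mapsto m(\omega c)-m(\omega c')$ is shift invariant, and hence almost surely constant. Fixing a typical $c'$, we obtain $m(\omega c)=b(c)+m(\omega c')$ for a measurable $b$. The martingale property then gives
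$$
m=b(X_0)-Kb(X_{-1})=:Db,
$$
and (5) gives $f\circ\phi=b-Kb$.

Let $[\cdot]_R$ denote clipping to $[-R,R]$. The variables $[b(X_0)]_R-[Kb(X_{-1})]_R$ are dominated by $|m|$ and converge to $m$. Projecting them on $\mathcal D$ shows that
$$
D[b]_R\to m\ \text{ in }L^2,\qquad \|D[b]_R\|_2\le\|m\|_2 . \tag{6}
$$
The score of a statistic is the conditional expectation of the full score (Le Cam and Yang, 1988). Hence $s(X_0)=\mathbb E[s(X_{-1})+\dot\ell\mid X_0]$ and $\dot\xi(y_0)=\mathbb E[s(X_0)\mid y_0]$. For every square-integrable $b$, it follows that
$$
\mathbb E[\dot\ell\,Db]=\mathbb E[\dot\ell\,b(X_0)]=\mathbb E\big[s(X_0)\,(b-Kb)(X_0)\big]. \tag{7}
$$

In case (i), each $Db$ with bounded $b$ is visible, and by (6) these elements are dense in $\mathcal V$. The formula follows from (7) and the identity $v'Jv=\sup_{m\in\mathcal V}\{2\mathbb E[v'\dot\ell\,m]-\|m\|_2^2\}$. We have shown that every visible element is a sum of functions of $y_{-1}$ and of $y_0$. Conversely, any such element of $\mathcal D$ satisfies (1).

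In case (ii), $\|Db\|_2^2\ge(1-r^2)\operatorname{Var}b$ for square-integrable $b$. By (6) and Fatou's lemma, the function $b$ attached to any visible $m$ is square-integrable. Therefore
$$
\mathcal V=\{m_f:f\in L^2_0(\mu)\},\qquad m_f=D(1-K)^{-1}(f\circ\phi).
$$
We have $\|m_f\|_2^2=\langle f,\Sigma f\rangle$, and this lies between $\frac{1-r}{1+r}\|f\|_2^2$ and $\frac{1+r}{1-r}\|f\|_2^2$. By (7), $\mathbb E[\dot\ell\,m_f]=\int\dot\xi f\,\mathrm d\mu$. The normal equations for the projection are thus $\Sigma f_\star=\dot\xi$. ∎

**Proof of Theorem 4.3.** By Assumption 4.4, $\|\mathbb G_n\|=O_p(1)$ under $P$, and for each $R$,
$$
P_{\theta_{n,h}}(\|\mathbb G_n\|\le R)\le C_R(1+\|h\|)^{-q}. \tag{8}
$$
If $J$ were singular, a large $h$ in its kernel would contradict Corollary 4.1(ii).

*Part (i).* The posterior density of $h$ is proportional to $\pi(\theta_{n,h})Z_n(h)$. Let $A_n=\{\|\mathbb G_n\|+\|\Delta_n\|\le R\}$. On $A_n$, we have $Y_n(h)\le e^{R\|h\|-h'Jh/2}$, while $\mathbb E[1_{A_n}Z_n(h)]$ is bounded by (8). By the proof of Theorem 4.2, $\mathbb E[1_{A_n}|Z_n(h)-Y_n(h)|]\to0$ for each $h$. Dominated convergence gives
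$$
\mathbb E\Big[1_{A_n}\int\big|\pi(\theta_{n,h})Z_n(h)-\pi(\theta_\star)Y_n(h)\big|\,\mathrm dh\Big]\to0 .
$$
Since $\int Y_n(h)\,\mathrm dh\ge\int e^{-h'Jh/2}\,\mathrm dh$, we may normalize. Letting $R\to\infty$ proves the claim.

*Part (ii).* Use the notation of Lemma A.5, and fix $\tau$. By Le Cam's third lemma, $\mathbb G_n\Rightarrow\mathbb G+g_{h'\Delta}$ under $P_{\theta_{n,h}}$. For $x$ in the support of $\mathbb G$, the map $\tau\mapsto\gamma_\tau(x)$ is positive and log-concave on $(0,\infty)$, and hence continuous.

Suppose that the observed value of $\mathbb G_n$ is $x_n$, with $x_n\to x$. The acceptance probability at $h$ then converges to $\gamma_\tau(x-g_{h'\Delta})$, and by (8) it converges in $L^1(\mathrm dh)$. By the extended continuous mapping theorem, the total variation distance in (ii) converges in law to the distance between $N(J^{-1}\Delta,J^{-1})$ and the law with density proportional to
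$$
h\mapsto\gamma_\tau(\mathbb G-g_{h'\Delta})/\gamma_\tau(\mathbb G).
$$
This function is log-concave. As $\tau\to0$, Lemma A.5 shows that it converges in probability, for each $h$, to $e^{h'\Delta-h'Jh/2}$. Log-concave functions that converge on a dense set to a Gaussian function also converge in $L^1$. Applying this along almost surely convergent subsequences completes the proof. ∎

**Proof of Proposition 5.1.** Let $a_n$ be the largest power of $1/2$ not exceeding $n^{-5}$. Since $r_n^2/n\to0$, there is a concave distribution function $G$ on $(0,1)$, with a positive density $g$, such that $G(a_n)\ge r_n^2/(2n)$ for large $n$. One can take a concave majorant and mix it with the uniform law. Concavity gives $g(e)\le1/e$.

Choose $\varsigma:(0,1)\to\{-1,1\}$ such that $\varsigma g$ integrates to zero on every interval $(2^{-j-1},2^{-j})$. For $|\theta|<1$, let $y_t=y_{t-1}+e_t$ modulo one, where the $e_t$ are independent with density $(1+\theta\varsigma)g$. The invariant law is uniform and the transition density is positive. The increments form a regular independent sample, so Assumptions 4.1–4.3 hold. Corollary 4.2(i) gives $J=0$.

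Suppose that some sum $e_{i+1}+\dots+e_j$, with $1\le i<j\le n$, is within $a_n$ of a positive integer. Then one of its terms exceeds $1/(2n)$, and in that range the density is at most $4n$. Conditioning on the other terms and taking a union bound shows that this event has probability at most $8n^4a_n\to0$.

Off this event, $y_i$ and $y_j$ are closer than $a_n$ on the circle only if $e_{i+1}+\dots+e_j<a_n$. In that case $y_i,\dots,y_j$ lie in their time order along the short arc. Hence the circular spacings shorter than $a_n$ are exactly those increments $e_2,\dots,e_n$ that are shorter than $a_n$.

Their number is binomial with parameters $n-1$ and $G(a_n)$, and $\mathbb E_\theta[\varsigma(e_t)\mid e_t<a_n]=\theta$. The average of $\varsigma$ over these spacings therefore estimates $\theta$ with error $O_p(\{nG(a_n)\}^{-1/2})=O_p(1/r_n)$. ∎

### A.1 Additional lemmas

Lemmas A.1–A.4 are stated under Assumptions 4.1 and 4.2. Put $\mathsf P_tu=\mathbb E[u\mid\mathcal F_t]-\mathbb E[u\mid\mathcal F_{t-1}]$ and
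$$
\bar\kappa(k)=2\sum_{j\ge0}\{2^jk\,\kappa(2^jk)\}^{1/2}.
$$
Assumption 4.2 gives $\bar\kappa(k)\to0$.

**Lemma A.1.** *The law $P$ is ergodic. Moreover, for each $j$ and $\varepsilon>0$ there is $\delta>0$ with the following property. If an interval $A\subset\mathbb Z$ is partitioned into intervals $A_1,\dots,A_j$, then any event with probability less than $\delta$ under one of $P_A$ and $\bigotimes_iP_{A_i}$ has probability less than $\varepsilon$ under the other. This remains true after taking the product of both measures with a common probability measure.*

*Proof.* An invariant event agrees almost surely with an event $E$ of the past and with an event $E'$ of the future. Since $P(E\setminus E')=0$, Assumption 4.1 gives $P(E)\{1-P(E')\}=0$. This proves ergodicity.

For $j=2$, the second claim is the $\varepsilon$–$\delta$ form of Assumption 4.1, combined with stationarity. Next, suppose that $Q(E)<\delta$ implies $Q'(E)<\varepsilon$. Fubini's theorem and Markov's inequality show that $(Q\otimes\nu)(E)<\varepsilon\delta$ implies $(Q'\otimes\nu)(E)<2\varepsilon$, for any probability measure $\nu$. This proves the last claim, and the case of general $j$ follows by making one cut at a time. ∎

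**Lemma A.2.** *(a) For all $L,k\ge1$,*
$$
\mathbb E\|P(X_{1:L}\in\cdot\mid\mathcal E_L)-P(X_{1:L}\in\cdot\mid\mathcal E_{L,k})\|_{\rm TV}\le2\kappa(k).
$$

*(b) Each $u\in\mathcal U$ is within $O(k^{-a})$, in $L^1$, of a function of $X_{-k:k}$.*

*(c) If $u=g-\mathbb E[g\mid\mathcal E_L]$, where $|g|\le1$ and $g$ is $\mathcal F_{L+k}$-measurable, then $\sum_{t>L+k}\|\mathsf P_tu\|_2\le\bar\kappa(k)$.*

*(d) For $u\in\mathcal U$, the series $d_u=\sum_{t\ge1}(\mathsf P_tu)\circ T^{-t}$ converges in $\mathcal D$, and $\|S_n(u)-S_n(d_u)\|_2=o(\sqrt n)$.*

*Proof.* For random elements $A,B,C$,
$$
\mathbb E\|P_{A\mid B,C}-P_{A\mid C}\|_{\rm TV}=\mathbb E\|P_{B\mid A,C}-P_{B\mid C}\|_{\rm TV}, \tag{9}
$$
since both sides equal the distance between the joint law and its conditionally independent version.

For (a), take $A=X_{1:L}$ and $B=X_{>L+k}$, and let $C$ generate $\mathcal E_{L,k}$. Both conditioning $\sigma$-fields on the right of (9) lie between $\sigma(X_{L+1:L+k})$ and $\mathcal F_{L+k}$. By Jensen's inequality, each of the two conditional laws is within $\kappa(k)$ of $P(B\in\cdot\mid X_{L+1:L+k})$ in mean.

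For (b), note that by (9) the coefficient $\kappa$ is unchanged by time reversal. The same argument therefore removes $X_{\le-k}$ from the conditioning at a further cost of $2\kappa(k)$. If $g$ is bounded and local, then for large $k$ the variable $\mathbb E[g\mid\mathcal E_L]$ is within $4\|g\|_\infty\kappa(k)$, in $L^1$, of a function of $X_{1-k:L+k}$.

For (c), let $j\ge k$. By (a), $u$ differs from the $\mathcal F_{L+j}$-measurable variable $g-\mathbb E[g\mid\mathcal E_{L,j}]$ by a term that is bounded by 2 and has $L^1$ norm at most $2\kappa(j)$. Hence $\sum_{t>L+j}\|\mathsf P_tu\|_2^2\le4\kappa(j)$. Now apply the Cauchy–Schwarz inequality on the ranges $L+j<t\le L+2j$, for $j=k,2k,4k,\dots$

Part (d) is the martingale approximation of Hannan (1973). Since $\mathcal F_0\subset\mathcal E_L$, we have $u=\sum_{t\ge1}\mathsf P_tu$, and $\sum_t\|\mathsf P_tu\|_2<\infty$ by (c). Orthogonality and telescoping give
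$$
\|S_n(u)-S_n(d_u)\|_2\le2\sum_{t\ge1}\min(\sqrt n,t)\,\|\mathsf P_tu\|_2=o(\sqrt n).\qquad∎
$$

The next proof adapts the characteristic function argument for conditionally centered fields (Bolthausen, 1982; Comets and Janžura, 1998).

**Lemma A.3.** *The convergence (2) holds for every $d\in\mathcal N$.*

*Proof.* Let $u\in\mathcal U$ with $\mathbb E[u\mid\mathcal E_L]=0$. Put $U_n=n^{-1/2}\sum_{t=0}^{n-L}u_t$ and $\mathcal E^t=T^{-t}\mathcal E_L$. By Definition 3.1, $\eta_n$ is $\mathcal E^t$-measurable for $0\le t\le n-L$.

Let $v^{(j)}=u_j-\mathbb E[u_j\mid\mathcal E_L]$. Functions that do not involve $X_{1:L}$ are $\mathcal E_L$-measurable, so Lemma A.2(b) gives $\|v^{(j)}\|_1=O(|j|^{-a})$. Hence $V=\sum_{j\in\mathbb Z}v^{(j)}$ and $V^*=\sum_{j\in\mathbb Z}|v^{(j)}|$ are integrable. Define
$$
V_{n,t}=\sqrt n\,\big(U_n-\mathbb E[U_n\mid\mathcal E^t]\big)=\sum_{j=-t}^{n-L-t}v^{(j)}\circ T^t .
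$$
Then $|V_{n,t}|\le V^*_t$ and $n^{-1}\sum_t\|V_{n,t}-V_t\|_1\to0$.

Let $F$ be any complex function of $\eta_n$ with $|F|\le1$, and put $\varphi(\lambda)=\mathbb E[Fe^{i\lambda U_n}]$. The variable $Fe^{i\lambda(U_n-V_{n,t}/\sqrt n)}$ is $\mathcal E^t$-measurable, and so is orthogonal to $u_t$. Therefore
$$
\varphi'(\lambda)=\frac i{\sqrt n}\sum_t\mathbb E\Big[Fe^{i\lambda U_n}u_t\big(1-e^{-i\lambda V_{n,t}/\sqrt n}\big)\Big]
=-\lambda\,\mathbb E\Big[Fe^{i\lambda U_n}\,\frac1n\sum_tu_tV_t\Big]+o(1).
$$
Here we used that $u$ is bounded, so that the Taylor remainder is $O(\mathbb E\min\{V^*,(V^*)^2/\sqrt n\})=o(1)$.

By the $L^1$ ergodic theorem, $\varphi'(\lambda)=-\lambda\sigma^2\varphi(\lambda)+o(1)$ with $\sigma^2=\mathbb E[uV]$, uniformly in $F$ and in bounded $\lambda$. Solving this equation and taking the supremum over $F$ gives
$$
\mathbb E\,\big|\mathbb E[e^{i\lambda U_n}\mid\eta_n]-e^{-\lambda^2\sigma^2/2}\big|\to0 .
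$$
By Lemma A.2(d), we may replace $U_n$ by $S_n(d_u)/\sqrt n$. The martingale central limit theorem then identifies $\sigma^2=\|d_u\|_2^2$. The conclusion extends to the closure $\mathcal N$ because $\|S_n(d-d')\|_2=\sqrt n\|d-d'\|_2$. Convergence of the conditional characteristic functions implies (2). ∎

**Lemma A.4.** *Let $m\in\mathcal N^\perp$. For all $L,k\ge1$ there is a measurable function $M_{L,k}$ such that*
$$
\mathbb E\Big[1\wedge\big|S_{L+k}(m)-M_{L,k}(X_{\le0},\eta_L,X_{L+1:L+k})\big|\Big]\le4\|m\|_2\,\bar\kappa(k)+4\kappa(k).
$$

*Proof.* Write $S=S_{L+k}(m)$. Let $g$ be local and $\mathcal F_{L+k}$-measurable with $|g|\le1$, and put $u=g-\mathbb E[g\mid\mathcal E_L]$. Then
$$
0=\mathbb E[m\,d_u]=\mathbb E[Su]+\sum_{t>L+k}\mathbb E[m_t\,\mathsf P_tu].
$$
By Lemma A.2(c),
$$
\mathbb E\big[S\,(g-\mathbb E[g\mid\mathcal E_L])\big]\le\|m\|_2\,\bar\kappa(k). \tag{10}
$$
By approximation in $L^2$, (10) holds for all $\mathcal F_{L+k}$-measurable $g$ with $|g|\le1$.

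Let $M$ be a conditional median of $S$ given $\mathcal E_{L,k}$, and take $g=\operatorname{sign}(S-M)$. Redraw $X_{1:L}$ from its conditional law given $\mathcal E_L$, and denote the new values of $S$ and $g$ by $S'$ and $g'$. The value of $M$ does not change.

The left side of (10) equals $\frac12\mathbb E[(S-S')(g-g')]$. The product inside is nonnegative, and it is at least $|S-M|$ on the event $E=\{(S-M)(S'-M)\le0\}$. Hence
$$
\mathbb E\big[(1\wedge|S-M|)\,1_E\big]\le2\|m\|_2\,\bar\kappa(k).
$$
If we redraw $X_{1:L}$ given $\mathcal E_{L,k}$ instead, this expectation changes by at most $2\kappa(k)$, by Lemma A.2(a). Under that rule $P(E\mid X)\ge1/2$, because $M$ is a median. The bound follows. ∎

**Lemma A.5.** *Let $\mathbb G$ be a centered Gaussian element of a separable Banach space, and put $\gamma_\tau(x)=P(\|\mathbb G-x\|\le\tau)$. Let $\zeta$ be an $L^2$ limit of continuous linear functionals of $\mathbb G$, and put $g_\zeta=\mathbb E[\zeta\mathbb G]$. Then, as $\tau\to0$,*
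$$
\log\frac{\gamma_\tau(\mathbb G-g_\zeta)}{\gamma_\tau(\mathbb G)}\to\zeta-\tfrac12\|\zeta\|_2^2\quad\text{in probability}.
$$

*Proof.* We use the Cameron–Martin formula, log-concavity of Gaussian measures, and the Gaussian Poincaré inequality (Bogachev, 1998). For $x$ in the support of $\mathbb G$, the first of these gives
$$
\Gamma_\tau(\zeta;x):=\log\frac{\gamma_\tau(x-g_\zeta)}{\gamma_\tau(x)}=\log\mathbb E\big[e^\zeta\,\big|\,\|\mathbb G-x\|\le\tau\big]-\tfrac12\|\zeta\|_2^2 .
$$
The Hessian in $\zeta$ is at least minus the identity, by the last expression. It is at most zero, by log-concavity. By definition,
$$
\Gamma_\tau(\zeta'+\zeta;x)=\Gamma_\tau(\zeta';x)+\Gamma_\tau(\zeta;x-g_{\zeta'}). \tag{11}
$$

Let $A_\zeta(x)=\mathbb E[\zeta\mid\|\mathbb G-x\|\le\tau]$, which is the derivative of $\Gamma_\tau(\cdot;x)$ at zero in the direction $\zeta$. The Hessian bounds and (11) give
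$$
|A_\zeta(x-g_{\zeta'})-A_\zeta(x)|\le\|\zeta\|_2\|\zeta'\|_2,\qquad|\Gamma_\tau(\zeta;x)-A_\zeta(x)|\le\tfrac12\|\zeta\|_2^2 .
$$
Thus $A_\zeta$ is Lipschitz along the Cameron–Martin space. It is also odd, so the Poincaré inequality gives $\|A_\zeta(\mathbb G)\|_2\le\|\zeta\|_2$. Hence, uniformly in $\tau$,
$$
\|\Gamma_\tau(\zeta;\mathbb G)\|_2\le\|\zeta\|_2+\tfrac12\|\zeta\|_2^2 . \tag{12}
$$

For a continuous linear functional $\zeta_0$, we have $\Gamma_\tau(\zeta_0;x)\to\zeta_0(x)-\frac12\|\zeta_0\|_2^2$ for every $x$ in the support. By (11),
$$
\Gamma_\tau(\zeta;\mathbb G)-\Gamma_\tau(\zeta-\zeta_0;\mathbb G)\to\zeta_0(\mathbb G)-\mathbb E[\zeta_0(\zeta-\zeta_0)]-\tfrac12\|\zeta_0\|_2^2 .
$$
Let $\zeta_0\to\zeta$ in $L^2$, and apply (12) to $\zeta-\zeta_0$. ∎
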